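# Large-Scale KL Control without Distribution Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Markov decision problems with a Kullback–Leibler control cost, a large state space and a $d$-dimensional log-linear class of value functions. The performance bound of Abbasi-Yadkori, Bartlett, Chen and Malek (2015) for this setting contains a distribution mismatch term, whose control they left open, and a penalty constant that is exponential in the range of the value functions. We give a polynomial-time algorithm whose bound has no mismatch term and weights each Bellman error by at most $d+2$. A second algorithm removes the Bellman error terms too. It comes within $\epsilon$ of every policy whose exponentiated value function the class approximates to a factor $\kappa$, and $\kappa$ affects only the running time. That time is quadratic in $\kappa$, and we show that this exponent is optimal.

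## 1. Introduction

A Markov decision problem (MDP) with KL control cost consists of a finite state space $\mathcal X$, a state cost $q:\mathcal X\to[0,Q]$ and passive dynamics $P_0$ (Todorov, 2006). A policy is a transition matrix $P$, and in state $x$ it pays
$$\ell(x,P)=q(x)+\mathrm{KL}\big(P(x,:)\,\|\,P_0(x,:)\big).$$
Let $J_P(x)$ be its expected total cost from $x$. We want to make $J_P(x_1)$ small, for a given start state $x_1$, in time independent of $|\mathcal X|$.

The Bellman operator and the greedy policy of a function $J$ are
$$(LJ)(x)=q(x)-\log\sum_yP_0(x,y)e^{-J(y)},\qquad P_J(x,y)\propto P_0(x,y)e^{-J(y)}.$$
Abbasi-Yadkori et al. (2015) use the value functions $J_w=-\log\Psi w$, $w\in\mathcal W\subset\mathbb R^d$, where $\Psi$ is a feature matrix with $\Psi w\ge g>0$ on $\mathcal W$. Write $P_w=P_{J_w}$, $\Delta_w=LJ_w-J_w$ and $l_w=\min(J_w,LJ_w)$. They fix a distribution $v$ over trajectories and a constant $H\ge e^Q/g$, and let $\widehat w$ be an $\epsilon$-minimizer of
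$$J_w(x_1)+H\,\mathbb E_{T\sim v}\sum_{x\in T}\big|e^{-J_w(x)}-e^{-LJ_w(x)}\big|.$$
Their Theorem 1 states that, for every $w\in\mathcal W$,
$$\begin{aligned}J_{P_{\widehat w}}(x_1)-J_{P_w}(x_1)\le{}&\epsilon+\|P_{\widehat w}-v\|_1\max_T\sum_{x\in T}|\Delta_{\widehat w}(x)|\\&+\mathbb E_{T\sim P_w}\sum_{x\in T}|\Delta_w(x)|+\mathbb E_{T\sim v}\sum_{x\in T}He^{-l_w(x)}|\Delta_w(x)|.\end{aligned}\tag{1}$$

This bound has three limitations. The mismatch term in its first line depends on the output, so (1) does not guarantee a good policy even if the class contains the optimal value function $J^*$. In that case also $H\ge\exp(\max_xJ^*(x))$, which is typically exponential in the horizon, and the subgradients used to find $\widehat w$ scale with $H$. Finally, Bellman errors accumulate along a trajectory, so a constant error per state gives a bound proportional to the horizon.

Our contributions address all three.

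- Theorem 1 deletes the mismatch term and replaces $He^{-l_w}$ by $\min\{d+2,He^{-l_w}\}$. The output is still a greedy policy, and the running time is polynomial in $\log H$.
- Theorem 2 allows a policy that searches ahead, and deletes every term except $\epsilon$. In particular, this policy competes with every $P$ such that $\|J_w-J_P\|_\infty\le\log\kappa$ for some unknown $w$. To compete with the optimal policy, accuracy on average along its own trajectories is enough.
- Theorem 4 shows that the $\kappa^2$ running time of Theorem 2 is necessary. It also shows that the off-policy term in Theorem 1 cannot be dropped.

Both algorithms exploit positivity. A nonnegative affine function on a convex body in $\mathbb R^d$ is at most $d+1$ times its value at the centroid. Hence the centroid of the remaining candidate weights is optimistic, up to this factor, at all states simultaneously.

### 1.1. Related Work

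The closest work is Abbasi-Yadkori et al. (2015), whose model, function class and evaluation identities we use. A similar circularity arises when choosing state-relevance weights in approximate linear programming; see Li et al. (2026) for iterative weight updates. Training on the learner's own trajectories is the idea of Ross et al. (2011). Our outer loop is the classical center-of-gravity method, made efficient by Bertsimas & Vempala (2004).

Sinclair & Jerrum (1989) showed that crude counting estimates suffice for accurate sampling. Rohatgi et al. (2025) extended this to KL-regularized generation, including average-case errors. Zhu & Lu (2026) and Golowich et al. (2026) analyze particle methods, and the latter also relate them to backtracking. These guarantees assume that an accurate approximation to the optimal value function is *given*, which corresponds to $\mathcal W$ being a single point. Under uniform accuracy they can achieve logarithmic dependence on $1/\epsilon$, where ours is polynomial. Theorem 2 assumes only that a good approximation *exists* in the class, and it need not approximate the optimal value function. Trying each point of a grid on $\mathcal W$ would take time exponential in $d$.

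Depth-first simulation of branching particles was used by Grassberger (1997). Improving a sampler's weights from its own runs appears in Jerrum et al. (2004) and Heng et al. (2020). Our new step is to turn any slow run into a valid cutting plane, even when the class is misspecified.

Foster et al. (2025) give efficient KL-regularized algorithms when the optimal action-value function is linear in the features. For general MDPs, Weisz et al. (2021) compete with every deterministic policy that has a linear value function, using a number of queries exponential in the number of actions. Kane et al. (2022) prove computational hardness under linear optimal values.

### 1.2. Notation

We write $[a]_+=\max(a,0)$ and $[a]_-=\max(-a,0)$. Inequalities between functions are pointwise. Throughout, $\epsilon,\delta\in(0,1]$, and $\widetilde O$ hides logarithms of the displayed parameters and of $1/\delta$. Volumes and balls are taken in the affine hull of $\mathcal W$. Running times count real arithmetic operations.

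## 2. MDPs with Total Cost Criterion

As in the proof of (1), there are no loops, and there is an absorbing state $z$ with $q(z)=0$ and $J_w(z)=0$ for all $w\in\mathcal W$. Let $n$ bound the number of transitions from any state to $z$. A trajectory $T$ lists the states of $\mathcal X^\circ=\mathcal X\setminus\{z\}$ visited from $x_1$, and $P(T)$ is its probability under $P$.

Put $V_w=\Psi w$ and $G(x,y)=e^{-q(x)}P_0(x,y)$, so that $\Delta_w=\log(V_w/GV_w)$. Let $g\le V_w\le R$ on $\mathcal W$, and set
$$\Gamma=1+Q+\log(R/g).$$
Then $|\Delta_w|\le\Gamma$.

The set $\mathcal W$ is compact, convex and of positive dimension. It is given by its affine hull, a membership oracle, and inner and outer balls. Polynomial running times may depend on the logarithm of the ratio of their radii.

A *query* at $x$ returns $q(x)$, $\Psi(x,:)$ and the successors of $x$, with their probabilities and features. We assume at most $A$ successors per state. This is the access used to execute a greedy policy, and it replaces the sampler for $v$ required by (1).

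Lemma 3 of Abbasi-Yadkori et al. (2015) states that
$$J_{P_w}(x_1)=J_w(x_1)+\mathbb E_{T\sim P_w}\sum_{x\in T}\Delta_w(x).\tag{2}$$

### 2.1. A Convex Surrogate at a Center

A *cut* of a convex body $K$ through $c$ is a set $\{w\in K:\varphi(w)\le\varphi(c)\}$, where $\varphi$ is affine and nonconstant on $K$. Call $c\in K$ a *center* if:

- **(C1)** every affine $\varphi$ that is nonnegative on $K$ satisfies $\max_K\varphi\le(d+2)\varphi(c)$;
- **(C2)** every cut through $c$ keeps at most $7/8$ of the volume of $K$.

Approximate centroids are centers and can be computed in polynomial time (Appendix A).

Let $\Lambda(a,b)=\int_0^1a^sb^{1-s}ds$ be the logarithmic mean. It is increasing in each argument, homogeneous of degree one, and lies between $a$ and $b$. It also satisfies $a-b=\Lambda(a,b)\log(a/b)$. With $\Lambda_w=\Lambda(V_w,GV_w)$, define
$$F_c(w)=J_w(x_1)+\mathbb E_{T\sim P_c}\sum_{x\in T}\frac{V_w(x)-GV_w(x)}{\Lambda_c(x)}.\tag{3}$$
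This function is convex in $w$. Its summand equals $\Delta_w\Lambda_w/\Lambda_c$, so (2) gives
$$F_c(c)=J_{P_c}(x_1).\tag{4}$$
Thus the surrogate is exact at $c$, while (C1) controls the weights $\Lambda_w/\Lambda_c$ elsewhere.

### 2.2. Cutting-Plane Algorithm

Set
$$\alpha=\frac{\epsilon e^{-\Gamma}}{2n+2},\qquad N=\Big\lceil8d\log\frac1\alpha\Big\rceil,\qquad m=\Big\lceil\frac{128(d+2)^2n^2\Gamma^2}{\epsilon^2}\log\frac{4N5^d}{\delta}\Big\rceil.$$

> **Algorithm 1.** Let $K_1=\mathcal W$. For $t=1,\dots,N$:
>
> 1. Compute a center $c_t$ of $K_t$.
> 2. Draw $m$ trajectories from $P_{c_t}$ and form the empirical version $\widehat F_t$ of $F_{c_t}$.
> 3. Let $K_{t+1}$ be the cut of $K_t$ through $c_t$ given by $\varphi(w)=\nabla\widehat F_t(c_t)^\top w$. If this function is constant on $K_t$, use any cut through $c_t$.
>
> Return the center $\widehat w=c_t$ with the smallest $\widehat F_t(c_t)$.

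### 2.3. Analysis

**Theorem 1.** *Algorithm 1 samples $\widetilde O(d^4n^2\Gamma^3/\epsilon^2)$ trajectories and runs in time polynomial in $d,n,A,\Gamma,1/\epsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, for every $w\in\mathcal W$ there is $v\in\{P_{c_1},\dots,P_{c_N}\}$ such that, with $H=e^Q/g$,*
$$\begin{aligned}J_{P_{\widehat w}}(x_1)-J_{P_w}(x_1)\le{}&\epsilon+\mathbb E_{T\sim P_w}\sum_{x\in T}[\Delta_w(x)]_-\\&+\mathbb E_{T\sim v}\sum_{x\in T}\min\{d+2,He^{-l_w(x)}\}\,[\Delta_w(x)]_+.\end{aligned}\tag{5}$$

Appendix B contains the proof. In outline, the volume shrinks so quickly that some round removes a point very close to $w$. In that round the surrogate is nearly as small at the center as at $w$, and by (4) its value at the center is a true policy cost.

Each term of (5) is at most the corresponding term of (1) with the same $v$, and the mismatch term is gone. Here the algorithm chooses $v$, but only the comparator's Bellman error appears. For example, if $\sum_{x\in T}|\Delta_w(x)|\le\eta$ on every trajectory, the right side is at most $\epsilon+(d+3)\eta$. If the class contains $J^*$, the output is $\epsilon$-optimal. We do not claim that the factor $d+2$ is the best possible.

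## 3. Removing the Bellman Error

We now allow policies that depend on the history. Such a policy corresponds to a law $\nu$ on trajectories. Writing $q(T)=\sum_{x\in T}q(x)$, the chain rule for relative entropy gives its total cost as
$$J_\nu=\mathbb E_{T\sim\nu}\Big[q(T)+\log\frac{\nu(T)}{P_0(T)}\Big].\tag{6}$$
Our algorithm returns a sampler for $\nu$. Proposition 9 gives a version that outputs explicit transition probabilities at every step.

For $x,y\in\mathcal X^\circ$, let $\mu_x(y)=\sum_{j\ge0}G^j(x,y)$, and put $\mu=\mu_{x_1}$. Write $\langle\mu_x,\xi\rangle=\sum_{y\in\mathcal X^\circ}\mu_x(y)\xi(y)$.

A function $h\ge0$ is a *subsolution* if $h(z)=1$ and $h\le Gh$ on $\mathcal X^\circ$. Every policy $P$ of finite cost gives a subsolution $e^{-J_P}$, since $J_P\ge LJ_P$. For $\kappa\ge1$, call a subsolution *$\kappa$-representable* if some $w\in\mathcal W$ satisfies
$$h\le\kappa V_w\qquad\text{and}\qquad\big\langle\mu,[V_w-\kappa h]_+\big\rangle\le\kappa h(x_1).\tag{7}$$
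This holds whenever $V_w$ and $h$ agree to a factor $\kappa$. It also permits much larger errors on states of small weight.

### 3.1. A Branching Search

Set $B=2\kappa(d+2)n/\epsilon$. Given $c\in\mathcal W$, let $u=BV_c$ on $\mathcal X^\circ$ and $u(z)=1$.

Consider the following branching process. A particle at $x\in\mathcal X^\circ$ has a Poisson number of children, with mean $Gu(x)/u(x)$. Their states are independent, with law $G(x,y)u(y)/Gu(x)$. Particles at $z$ have no children.

A *search from $x$* explores a sequence of independent trees rooted at $x$, in depth-first order. It stops at the first particle at $z$ and returns the path from the root to that particle. The particles it visits in $\mathcal X^\circ$ are said to be *opened*. Children are generated only when needed, as successive arrivals of a Poisson process, so the work per opened particle is $O(Ad)$.

A *truncated* search aborts when it would open more than $M$ particles.

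### 3.2. Cutting on Slow Searches

In this section, set
$$S=3\kappa Bn,\quad M=\Big\lceil\frac{24S}{\epsilon}\Big\rceil,\quad N=\Big\lceil8d\log\frac{2R}{g}\Big\rceil,\quad m=\Big\lceil\frac{3(d+2)M}{S}\log\frac{4N}{\delta}\Big\rceil.$$

> **Algorithm 2.** Let $K_1=\mathcal W$. For $t=1,\dots,N$:
>
> 1. Compute a center $c$ of $K_t$.
> 2. Run $m$ truncated searches from $x_1$, stopping as soon as more than $4Sm$ particles have been opened in total.
> 3. If the total is at most $4Sm$, return the sampler that repeats truncated searches with this $c$ until one does not abort.
> 4. Otherwise let $y_1,\dots,y_D$ be the states of the opened particles. Let $K_{t+1}$ be the cut of $K_t$ through $c$ given by
> $$\varphi(w)=\frac1D\sum_{i=1}^D\frac{V_w(y_i)}{V_c(y_i)}.$$
>
> Report failure if some $\varphi$ is constant on $K_t$, or if no round returns.

### 3.3. Analysis

**Theorem 2.** *Suppose that a $\kappa$-representable subsolution exists. With probability at least $1-\delta$, Algorithm 2 returns a sampler whose law $\nu$ satisfies*
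$$J_\nu\le-\log h(x_1)+\epsilon\qquad\text{for every $\kappa$-representable }h,$$
*and which makes $O(\kappa^2dn^2/\epsilon)$ queries per trajectory in expectation. The algorithm itself makes $\widetilde O(\kappa^2d^3n^2\Gamma/\epsilon^2)$ queries and runs in time $\kappa^2\,\mathrm{poly}(d,n,A,\Gamma,1/\epsilon,\log(1/\delta))$.*

The proof, in Appendix C, has two steps. As long as the comparator $w$ remains in $K_t$, (C1) ensures that an untruncated search already produces a good policy, although it may be slow. Moreover, however slow it is, the sum of $V_w/V_c$ over the opened particles has expectation at most $S$. At $c$, the same sum counts the particles. A slow search therefore separates $c$ from $w$.

Let $P^*$ be the optimal policy.

**Corollary 3.** *On the event of Theorem 2, the following hold for every $w\in\mathcal W$. Each hypothesis implies that a $\kappa$-representable subsolution exists.*

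*(a) If a policy $P$ satisfies $\|J_w-J_P\|_\infty\le\log\kappa$, then $J_\nu\le J_P(x_1)+\epsilon$.*

*(b) If $\mathbb E_{T\sim P^*}\sum_{x\in T}e^{|J_w(x)-J^*(x)|}\le\kappa\epsilon/2$, then $J_\nu\le J^*(x_1)+2\epsilon$.*

*(c) If $\kappa\ge n$ and $\beta_w:=\langle\mu,[V_w-GV_w]_+\rangle/V_w(x_1)\le1/2$, then $J_\nu\le J_w(x_1)+2\beta_w+\epsilon$.*

With $P=P_w$, part (a) is (1) with only $\epsilon$ on the right. By (2), its hypothesis says that the expected signed sum of Bellman errors under $P_w$ lies in $[-\log\kappa,\log\kappa]$ from every start state. Errors of logarithmic size therefore cost polynomial time and nothing in performance.

Part (b) needs accuracy only under $P^*$, although the algorithm receives no samples from $P^*$ or from a distribution covering it.

Part (c) gives a fixed distribution in place of the adaptive one in (5). Indeed, $\beta_w$ is at most $e^{-Q}$ times the last term of (1) with $v=P_0$, the choice used in the experiments of Abbasi-Yadkori et al. (2015).

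### 3.4. A Lower Bound

**Theorem 4.** *For every integer $k\ge3$ and every $\omega\ge12$, there is a family of problems with $d=2k+2$, $n=k+1$, $A=2$ and $\Gamma=O(k+\omega)$ with the following properties. Each problem has $w,w'\in\mathcal W$ such that*
$$\mathbb E_{T\sim P_w}\sum_{x\in T}|\Delta_w(x)|\le2\omega e^{-\omega},\qquad\|J_{w'}-J_{P_w}\|_\infty\le\log\kappa,\qquad\kappa^2=2^ke^{\omega+2}.$$
*Suppose an algorithm makes at most $C$ queries. Suppose also that on every problem, with probability at least $3/4$, it returns a policy of cost at most $J_{P_w}(x_1)+\omega/4-2$ whose execution takes at most $C$ queries in expectation. Then $C\ge2^k/20$.*

The proof is in Appendix D. Taking $\omega=12$ gives $C=\Omega(\kappa^2)$ at $\epsilon=1$, with $d,n,\Gamma=O(\log\kappa)$. The exponent of $\kappa$ in Theorem 2 is thus optimal.

Taking $\omega=k$ makes the comparator's on-policy Bellman error exponentially small, while polynomially many queries leave a loss of $\Omega(k)$. Hence the last term of (5) cannot be deleted.

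## 4. MDPs with Average Cost Criterion

Algorithm 1 also applies to the average cost $\lambda_P$. Drop the absorbing state and assume that $P_0$ is irreducible and aperiodic. Assume also that we can sample the stationary distribution $\pi_w$ of $P_w$. Lemma 4 of Abbasi-Yadkori et al. (2015) states that $\lambda_{P_w}=\pi_w^\top\Delta_w$.

As in their Theorem 2, let $b\in[0,Q]$ be an estimate of the optimal average cost. Run Algorithm 1 with $n=1$, with stationary samples in place of trajectories, and with
$$F_c(w)=b+\mathbb E_{x\sim\pi_c}\frac{e^{-b}V_w(x)-GV_w(x)}{\Lambda\big(e^{-b}V_c(x),GV_c(x)\big)}.$$

**Theorem 5.** *With probability at least $1-\delta$, for every $w\in\mathcal W$,*
$$\lambda_{P_{\widehat w}}\le b+(d+2)\max_{t\le N}\pi_{c_t}^\top[\Delta_w-b]_++\epsilon.$$

The mismatch term of their Theorem 2 is again absent. The proof is in Appendix B.

## 5. Application to Crowdsourcing

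Consider the KL-cost budget allocation problem of Abbasi-Yadkori et al. (2015), with $I$ items and a budget of $U$ labels. After appending $z$ and a feature for it, we have $n=U+1$, $A=2I$, $d=3I+2$ and $Q=I/2$. The features lie in $[0,1]$ and include a constant on $\mathcal X^\circ$.

Only the final state has a cost, so $e^{-J^*}\ge e^{-I/2}$. We may therefore take weights in $[0,1]$, with the weight of the constant feature at least $g=e^{-I/2}$. For this class, (1) requires $H\ge e^I$. In contrast, $\Gamma=O(I)$, so both of our algorithms run in time polynomial in the number of items and the budget. How well these particular features approximate the value functions is a separate question that we do not address.

## References

Abbasi-Yadkori, Y., Bartlett, P. L., Chen, X., and Malek, A. Large-scale Markov decision problems with KL control cost and its application to crowdsourcing. In *ICML*, 2015.

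Bertsimas, D. and Vempala, S. Solving convex programs by random walks. *J. ACM*, 51(4), 2004.

Bonnesen, T. and Fenchel, W. *Theorie der konvexen Körper*. Springer, 1934.

Foster, D. J., Mhammedi, Z., and Rohatgi, D. Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. arXiv:2503.07453, 2025.

Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D. J., and Krishnamurthy, A. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

Grassberger, P. Pruned-enriched Rosenbluth method. *Phys. Rev. E*, 56, 1997.

Grünbaum, B. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10, 1960.

Heng, J., Bishop, A. N., Deligiannidis, G., and Doucet, A. Controlled sequential Monte Carlo. *Ann. Statist.*, 48(5), 2020.

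Jerrum, M., Sinclair, A., and Vigoda, E. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM*, 51(4), 2004.

Kane, D., Liu, S., Lovett, S., and Mahajan, G. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.

Kannan, R., Lovász, L., and Simonovits, M. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 13, 1995.

Li, S., Cire, A. A., Diamant, A., and Sarhangian, V. Dual-based weight selection for approximate linear programming. arXiv:2608.24629, 2026.

Lovász, L. and Vempala, S. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. In *FOCS*, 2006.

Rohatgi, D., Shetty, A., Saless, D., Li, Y., Moitra, A., Risteski, A., and Foster, D. J. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.

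Ross, S., Gordon, G., and Bagnell, J. A. A reduction of imitation learning and structured prediction to no-regret online learning. In *AISTATS*, 2011.

Sinclair, A. and Jerrum, M. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.*, 82, 1989.

Todorov, E. Linearly-solvable Markov decision problems. In *NIPS*, 2006.

Weisz, G., Amortila, P., Janzer, B., Abbasi-Yadkori, Y., Jiang, N., and Szepesvári, Cs. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. In *COLT*, 2021.

Zhu, Y. and Lu, Y. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

## A. Computing Centers

Let $K$ be a $k$-dimensional convex body with centroid $\bar c$ and covariance $\Sigma$. Write $\|a\|_K^2=a^\top\Sigma^{-1}a$. We use four known facts.

1. If $\varphi$ is affine and nonnegative on $K$, then $\max_K\varphi\le(k+1)\varphi(\bar c)$ (Minkowski–Radon; see Bonnesen & Fenchel, 1934).
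2. Every halfspace containing $\bar c$ contains at least $1/e$ of the volume of $K$ (Grünbaum, 1960).
3. $\{w:\|w-\bar c\|_K\le1\}\subseteq K\subseteq\{w:\|w-\bar c\|_K\le k+1\}$ (Kannan et al., 1995).
4. Given a membership oracle and inner and outer balls of radii $r_1,r_2$, one can sample within total variation distance $\eta$ of the uniform law on $K$ in time $\mathrm{poly}(k,\log(r_2/r_1),\log(1/\eta))$ (see Lovász & Vempala, 2006).

**Lemma 6.** *Let $K_1=\mathcal W$, and let each $K_{t+1}$ be a cut of $K_t$ through $c_t$. One can compute $c_1,\dots,c_N$ in time $\mathrm{poly}(d,N,\log(1/\delta))$ so that all are centers with probability at least $1-\delta/2$.*

*Proof.* Put $\theta=1/(k+2)$ and suppose that $\|c-\bar c\|_K\le\theta$. By Fact 3, $c=(1-\theta)\bar c+\theta y$ for some $y\in K$. For affine $\varphi\ge0$, Fact 1 gives $\varphi(c)\ge(1-\theta)\varphi(\bar c)\ge\max_K\varphi/(k+2)$. This is (C1).

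The point $c$ is the centroid of $(1-\theta)K+\theta y\subseteq K$. By Fact 2, a cut through $c$ removes at least a fraction $e^{-1}(1-\theta)^k\ge e^{-2}>1/8$ of $K$. This is (C2).

By Fact 3 and Hoeffding's inequality, the mean of $\mathrm{poly}(k,\log(N/\delta))$ uniform samples is such a point, except with probability $\delta/(4N)$. Fact 4 supplies the samples, with total error $\delta/(4N)$, provided we maintain an inner ball.

Suppose $K_t$ contains a ball of radius $r$. Applying (C1) to the distance from each supporting hyperplane shows that $K_t$ contains the ball of radius $2r/(d+2)$ about $c_t$. So $K_{t+1}$ contains an explicit ball of radius $r/(d+2)$. The logarithm of the ratio of the radii therefore grows by at most $N\log(d+2)$ in total. □

We also record a consequence of (C2). For $w\in\mathcal W$ and $\alpha\in(0,1)$, the set $(1-\alpha)w+\alpha\mathcal W$ has volume at least $\alpha^d\operatorname{vol}\mathcal W$. Since $(7/8)^8<1/e$, after $N\ge8d\log(1/\alpha)$ cuts through centers we have
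$$(1-\alpha)w+\alpha\mathcal W\not\subseteq K_{N+1}.\tag{8}$$

## B. Proofs of Sections 2 and 4

*Proof of Theorem 1.* Write $F_t=F_{c_t}$. We first control the sampling error in a round in which $c_t$ is a center, conditionally on the past.

Both $V_w(x)$ and $GV_w(x)$ are linear and positive in $w\in\mathcal W$. Thus (C1) gives $\Lambda_w\le(d+2)\Lambda_{c_t}$ for $w\in K_t$. For each trajectory $T$, the linear function
$$w\mapsto\sum_{x\in T}\frac{V_w(x)-GV_w(x)}{\Lambda_{c_t}(x)}$$
is therefore bounded in absolute value by $(d+2)n\Gamma$ on $K_t$, and hence on $\operatorname{conv}(K_t\cup-K_t)$.

This last set is the unit ball of a norm on its span. It has a $1/2$-net of at most $5^d$ points, and the supremum of a linear function on the ball is at most twice its largest absolute value on the net. Apply Hoeffding's inequality with deviation $\epsilon/8$ at each net point. Except with probability $\delta/(2N)$, we obtain
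$$\sup_{K_t}|\widehat F_t-F_t|\le\epsilon/4.\tag{9}$$
By Lemma 6, with probability at least $1-\delta$ every $c_t$ is a center and (9) holds in every round. Assume this event.

Fix $w\in\mathcal W$. By (8), there are $w''\in\mathcal W$ and $t\le N$ such that
$$w'=(1-\alpha)w+\alpha w''\in K_t\setminus K_{t+1}.$$
The choice of cut gives $\nabla\widehat F_t(c_t)^\top(w'-c_t)\ge0$, so $\widehat F_t(c_t)\le\widehat F_t(w')$ by convexity. Using (4), (9) and the choice of $\widehat w$,
$$J_{P_{\widehat w}}(x_1)\le\widehat F_t(c_t)+\frac\epsilon4\le F_t(w')+\frac\epsilon2\le(1-\alpha)F_t(w)+\alpha F_t(w'')+\frac\epsilon2.$$
Since $\Lambda_{c_t}\ge ge^{-Q}$, we have $F_t(w'')\le J_w(x_1)+(n+1)e^\Gamma$. The choice of $\alpha$ now yields
$$J_{P_{\widehat w}}(x_1)\le J_w(x_1)+\mathbb E_{T\sim P_{c_t}}\sum_{x\in T}\rho(x)\Delta_w(x)+\epsilon,\qquad\rho=(1-\alpha)\frac{\Lambda_w}{\Lambda_{c_t}}.\tag{10}$$

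Because $w'\in K_t$, we have $(1-\alpha)V_w\le V_{w'}\le(d+2)V_{c_t}$. The same holds after applying $G$, so $\rho\le d+2$. Also $\Lambda_w\le\max(V_w,GV_w)=e^{-l_w}$ and $\Lambda_{c_t}\ge1/H$, so $\rho\le He^{-l_w}$. Substituting these bounds and (2) into (10) proves (5).

The algorithm samples $Nm$ trajectories, at a cost of $O(nAd)$ each. Together with Lemma 6, this gives the stated complexity. □

*Proof of Theorem 5.* Redefine $\Lambda_w=\Lambda(e^{-b}V_w,GV_w)$. Both arguments are linear in $w$ and lie in $[ge^{-Q},R]$, and the logarithm of their ratio is $\Delta_w-b$. Moreover,
$$F_c(c)=b+\pi_c^\top(\Delta_c-b)=\lambda_{P_c}.$$
These are the only properties used to derive (9), (10) and $\rho\le d+2$. The same derivation, with $n=1$, with $b$ in place of $J_w(x_1)$ and with $\Delta_w-b$ in place of $\Delta_w$, proves the theorem. □

## C. Proofs of Section 3.3

Call a particle *successful* if it is at $z$ or has a descendant at $z$. Let $p(x)>0$ be the probability that a particle at $x$ is successful. Put $f=up$, and define
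$$P^f(x,y)=\frac{G(x,y)f(y)}{Gf(x)}.$$
In the next two lemmas, $c$ is a center of $K\subseteq\mathcal W$, $w\in K$, and $h$ is a subsolution satisfying (7) with this $w$. Searches are untruncated.

**Lemma 7.** *The function $f$ is a subsolution, and $f\ge h/(1+\epsilon/2)$. A search returns a path of the Markov chain $P^f$, and*
$$P^f(T)\le P_0(T)e^{-q(T)}/f(x_1).\tag{11}$$

*Proof.* By Poisson thinning, the number of successful children of a particle at $x\in\mathcal X^\circ$ is Poisson with mean $Gf(x)/u(x)$. Hence $f=u(1-e^{-Gf/u})$ on $\mathcal X^\circ$. From $s/(1+s)\le1-e^{-s}\le s$ we get
$$f\le Gf,\qquad\frac1f\le\frac1{Gf}+\frac1u.$$

By (7) and (C1), $h\le\kappa(d+2)V_c=\eta u$ on $\mathcal X^\circ$, where $\eta=\epsilon/(2n)$. We claim that $f(x)\ge h(x)/(1+j\eta)$ if every path from $x$ reaches $z$ within $j$ transitions. This is clear if $x=z$ or $h(x)=0$. Otherwise, induction and $h\le Gh$ give
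$$\frac1{f(x)}\le\frac{1+(j-1)\eta}{h(x)}+\frac\eta{h(x)}.$$
Taking $j=n$ proves the lower bound on $f$.

The search returns the path that starts at the first successful root and always moves to the first successful child. Given that a particle at $x$ is successful, this child has state $y$ with probability proportional to $G(x,y)u(y)p(y)$. Given $y$, its subtree is distributed as a tree conditioned on success. The path therefore has law $P^f$. Finally, $P^f(x,y)\le G(x,y)f(y)/f(x)$, and multiplying along $T$ gives (11). □

Define the *load* of a search as the sum $Y$ of $V_w(y)/V_c(y)$ over the states $y$ of its opened particles. Let $\xi=[V_w-\kappa h]_+$.

**Lemma 8.** *A search from $x$ satisfies*
$$\mathbb EY\le B\Big(\frac32\kappa n+\frac{\langle\mu_x,\xi\rangle}{f(x)}\Big).$$
*For $x=x_1$, this is at most $S$.*

*Proof.* Lemma 7 gives $h\le\frac32up$. Hence, on $\mathcal X^\circ$,
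$$\frac{V_w}{V_c}=B\frac{V_w}{u}\le B\Big(\frac32\kappa p+\frac\xi u\Big).\tag{12}$$

Generate all the trees in advance. Whether a given particle is opened does not depend on its descendants. So, given that it is opened and has state $y$, it is successful with probability $p(y)$. Every opened successful particle lies on the returned path, because the search stops before leaving its subtree. There are at most $n$ such particles, and thus
$$\mathbb E\sum_{\text{opened}}p(y)\le n.$$

In one complete tree rooted at $x$, the expected number of particles at $y$ is $\mu_x(y)u(y)/u(x)$. Whether a tree is entered depends only on the earlier trees, and the expected number entered is $1/p(x)$. Therefore
$$\mathbb E\sum_{\text{opened}}\frac{\xi(y)}{u(y)}\le\frac{\langle\mu_x,\xi\rangle}{u(x)p(x)}.$$
Summing (12) proves the first claim.

At $x_1$, (7) gives $\langle\mu,\xi\rangle\le\kappa h(x_1)\le\frac32\kappa f(x_1)$. So $\mathbb EY\le\frac32\kappa B(n+1)\le S$. □

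*Proof of Theorem 2.* Subsolutions take values in $[0,1]$, so the pairs $(h,w)$ satisfying (7) form a compact set. Fix a pair that maximizes $h(x_1)$. It is enough to prove the bound for this pair.

Condition on the past in a round where $c$ is a center and $w\in K_t$. For the analysis, run all $m$ truncated searches to their end. Let $Y_i$ be their loads and $Z_i$ their numbers of opened particles.

We have $0\le Y_i\le(d+2)M$ by (C1), and $\mathbb EY_i\le S$ by Lemma 8. The multiplicative Chernoff bound gives
$$\Pr\Big(\sum_iY_i>2Sm\Big)\le\exp\Big(-\frac{Sm}{3(d+2)M}\Big)\le\frac\delta{4N}.$$
Similarly, $0\le Z_i\le M$, so if $\mathbb EZ_1>8S$, then
$$\Pr\Big(\sum_iZ_i\le4Sm\Big)\le e^{-Sm/M}\le\frac\delta{4N}.$$
By Lemma 6 and a union bound, with probability at least $1-\delta$ all computed points are centers and neither deviation occurs in any such round. Assume this event.

*The algorithm returns a sampler.* Let $\alpha=g/(2R)$. We show by induction that $(1-\alpha)w+\alpha\mathcal W\subseteq K_t$, which in particular gives $w\in K_t$. If round $t$ reaches step 4, then $D>4Sm$, so
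$$\varphi(w)\le2Sm/D<1/2,\qquad\varphi(c)=1.$$
Thus $\varphi$ is nonconstant on $K_t$. Since $\varphi\le R/g$ on $\mathcal W$, we have $\varphi\le1/2+\alpha R/g=1$ on $(1-\alpha)w+\alpha\mathcal W$. This set therefore survives the cut. By (8), there cannot be $N$ cuts, so some round returns.

*The sampler is fast and has low cost.* In the returning round, $w\in K_t$ and $\mathbb EZ_1\le8S$. A truncated search therefore aborts with probability $\gamma\le8S/M\le\epsilon/3$. By Wald's identity, the sampler opens at most $8S/(1-\gamma)\le12S$ particles in expectation.

Its law is that of an untruncated search conditioned on an event of probability $1-\gamma$. Hence $\nu\le P^f/(1-\gamma)$. By (6) and Lemma 7,
$$J_\nu\le-\log f(x_1)-\log(1-\gamma)\le-\log h(x_1)+\frac\epsilon2+\frac\epsilon2.$$

Finally, $S=6\kappa^2(d+2)n^2/\epsilon$, and the algorithm opens at most $N(4Sm+1)$ particles. Together with Lemma 6, this gives the stated complexity. □

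The remaining proofs use
$$\sum_{x\in\mathcal X^\circ}\mu(x)\mu_x(y)\le n\mu(y).\tag{13}$$
This holds because the left side counts each path from $x_1$ to $y$ once for each of its states.

*Proof of Corollary 3.* (a) Take $h=e^{-J_P}$. Then $h\le\kappa V_w$ and $[V_w-\kappa h]_+=0$.

(b) Let $V^*=e^{-J^*}$, so that $P^*(x,y)=G(x,y)V^*(y)/V^*(x)$. Call $x$ *bad* if $V^*(x)>\kappa V_w(x)$. By the hypothesis and Markov's inequality, $P^*$ visits a bad state with probability at most $\epsilon/2$.

Set $h(z)=1$, $h=0$ on bad states, and $h=Gh$ elsewhere. This is a subsolution. By induction, $h(x)/V^*(x)$ is the probability that $P^*$, started at $x$, avoids the bad states. Therefore $h\le\kappa V_w$ and $h(x_1)\ge(1-\epsilon/2)V^*(x_1)$.

The policy $P^*$ visits $x$ with probability $\mu(x)V^*(x)/V^*(x_1)$, so
$$\langle\mu,V_w\rangle=V^*(x_1)\,\mathbb E_{T\sim P^*}\sum_{x\in T}\frac{V_w(x)}{V^*(x)}\le\frac{\kappa\epsilon}2V^*(x_1)\le\kappa h(x_1).$$
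Thus (7) holds. The claim follows from $-\log(1-\epsilon/2)\le\epsilon$.

(c) Let $\Phi(x)=\langle\mu_x,[V_w-GV_w]_+\rangle$ on $\mathcal X^\circ$ and $\Phi(z)=0$. On $\mathcal X^\circ$ we have $\Phi=[V_w-GV_w]_++G\Phi$, and so $V_w-\Phi\le G(V_w-\Phi)$. It follows that $h=[V_w-\Phi]_+$ is a subsolution.

We have $h\le V_w$, $h(x_1)=(1-\beta_w)V_w(x_1)$ and $[V_w-\kappa h]_+\le\Phi$. By (13),
$$\langle\mu,\Phi\rangle\le n\beta_wV_w(x_1)\le\kappa h(x_1).$$
Thus (7) holds, and $-\log(1-\beta_w)\le2\beta_w$ gives the claim.

The comparison with (1) stated after the corollary follows from $[V_w-GV_w]_+\le e^{-l_w}|\Delta_w|$, $\mu(x)\le\Pr_{T\sim P_0}(x\in T)$ and $1/V_w(x_1)\le e^{-Q}H$. □

**Proposition 9.** *The cost guarantee of Theorem 2 can be achieved by a controller that announces a transition distribution at each step and pays the loss $\ell$ of that distribution. Planning and execution take time $\kappa^2\,\mathrm{poly}(d,n,A,\Gamma,1/\epsilon,\log(1/\delta))$.*

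*Proof.* Let $r=\lceil4nA/\epsilon\rceil$. At state $x$, the controller runs $r$ fresh searches from $x$ and plays the empirical distribution $\widehat P$ of their first transitions. Consider first an untruncated episode, under the hypotheses of Lemma 7. Its states form a Markov chain with kernel $P^f$.

For $J=-\log f$, we have $LJ\le J$ and
$$\ell(x,\widehat P)+\sum_y\widehat P(y)J(y)=LJ(x)+\mathrm{KL}\big(\widehat P\,\|\,P^f(x,:)\big).$$
The last term is at most the $\chi^2$ divergence, whose expectation is at most $(A-1)/r$. Summing over the episode bounds its expected cost by $-\log f(x_1)+\epsilon/4$.

The episode visits at most $n$ states of $\mathcal X^\circ$. As in (11), it visits $x$ with probability at most $\mu(x)f(x)/f(x_1)$. By Lemma 8 and (13), its total load has expectation at most
$$rB\Big(\frac32\kappa n^2+\frac{n\langle\mu,\xi\rangle}{f(x_1)}\Big)\le rnS=:S'.$$

Truncate the episode at $M'=\lceil32n(Q+1)S'/\epsilon\rceil$ opened particles, and play $P_0$ after an abort. Run Algorithm 2 with these episodes in place of searches, with $S',M'$ in place of $S,M$, and with the controller as its output.

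The proof of Theorem 2 shows that, with probability at least $1-\delta$, some round returns with $w\in K_t$ and with abort probability at most $8S'/M'$. Losses are nonnegative and $P_0$ costs at most $nQ$, so truncation adds at most $\epsilon/4$ to the expected cost. Lemma 7 now gives the bound $-\log h(x_1)+\epsilon$. □

## D. Proof of the Lower Bound

*Proof of Theorem 4.* Put $Q=k\log2+\omega$ and $\eta=e^{-Q}$. The states are $z$ and the binary strings of length at most $k$, and $x_1$ is the empty string. The passive dynamics append a uniform bit, and move from a string of length $k$ (a leaf) to $z$. A problem is indexed by a leaf $s$. Every other leaf costs $Q$, and all remaining states cost zero.

There is one weight for $z$, one for the root, and one for each pair $(j,a)\in\{1,\dots,k\}\times\{0,1\}$. Let $\iota(x)$ be the root coordinate if $x$ is empty, and otherwise the pair formed by the length and last bit of $x$. Define
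$$V_w(z)=w_z,\qquad V_w(x)=2^{|x|-k}w_{\iota(x)}.$$
The set $\mathcal W$ requires $w_z=1$ and all other weights to lie in $[\eta^2,1]$. Thus $R=1$, $g=2^{-k}\eta^2$ and $\Gamma=O(k+\omega)$. Only the costs of the leaves depend on $s$.

*The comparators.* Give $w$ the value $\eta$ at the coordinates $(j,1-s_j)$, and the value $1$ elsewhere. At each step, $P_w$ chooses the wrong bit with probability $\eta/(1+\eta)$.

At a string of length less than $k$, $\Delta_w(x)=\log(w_{\iota(x)}/(1+\eta))$. At a leaf, $\Delta_w\in\{0,Q\}$, and $\Delta_w(s)=0$. Some wrong bit is chosen with probability at most $k\eta$. Hence
$$\mathbb E_{T\sim P_w}\sum_{x\in T}|\Delta_w(x)|\le k\eta\big(1+(k+1)Q\big)\le\Big(4+\frac32\omega\Big)e^{-\omega}\le2\omega e^{-\omega}\le1.\tag{14}$$
Here we used $k2^{-k}\le1/2$, $k(k+1)2^{-k}\le3/2$ and $k^2(k+1)2^{-k}\le5$.

Let $\sigma$ be the entropy of a coin with bias $\eta/(1+\eta)$. Then $\sigma\le\eta(1+Q)$, so $k\sigma\le1$ by (14). We have
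$$\begin{aligned}J_{P_w}(x)&=(k-|x|)(\log2-\sigma)+Q\Pr(P_w\text{ misses }s\text{ from }x),\\J_w(x)&=(k-|x|)\log2+Q\,\mathbf 1\{\text{the last bit of }x\text{ is wrong}\}.\end{aligned}$$
A wrong last bit forces a miss, so $-Q\le J_w-J_{P_w}\le1$.

Obtain $w'\in\mathcal W$ by multiplying every weight except $w_z$ by $e^{-Q/2}$. Then $\|J_{w'}-J_{P_w}\|_\infty\le Q/2+1=\log\kappa$. Also $J_{P_w}(x_1)\le k\log2+Qk\eta\le k\log2+1$.

*The number of queries.* Suppose a policy reaches $s$ with probability $\theta$. By (6) and the data processing inequality, its cost is at least
$$(1-\theta)Q+\theta k\log2-\log2=k\log2+(1-\theta)\omega-\log2.$$
By convexity of relative entropy, this also applies to randomized controllers as in Proposition 9. A cost of at most $J_{P_w}(x_1)+\omega/4-2$ therefore forces $\theta\ge3/4$.

Run the algorithm, then execute its policy once, stopping the execution if it exceeds $4C$ queries. By Markov's inequality, this procedure finds $s$ with probability at least $\frac34(\frac34-\frac14)=\frac38$, using at most $5C$ queries.

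Now draw $s$ uniformly. Until $s$ is queried, the answers are those of the problem in which every leaf costs $Q$. The procedure therefore succeeds with probability at most $(5C+1)2^{-k}$. Since $k\ge3$, we conclude that $C\ge2^k/20$. □
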